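# Quasi-regression for direct heritability in trios

Claude

*Autonomous unpublished manuscript*

## Abstract

We find how many parent–child trios are needed to estimate the phenotypic variance due to the direct effects of $d$ SNPs. The effects need not be sparse or random, linkage disequilibrium (LD) is unknown, and the environment may depend on the parents' genotypes in any way. For $n\leqslant d$ trios and evenly spaced SNPs on a genome of map length $L\geqslant1$, the minimax mean squared error is $\min\{1,\ d^2/n^3+d^4/(L^2n^5)\}$, up to a factor $d^{o(1)}$. On a genome of fixed length, $d^{4/5+o(1)}$ trios are therefore sufficient, and the exponent $4/5$ cannot be lowered. For unlinked SNPs the exponent is $2/3$. The estimator uses crossovers to split one regression on $d$ predictors into correctly specified regressions on fewer than $n$ predictors each.

We assume that the direct effects are additive and confined to the $d$ SNPs, that meiosis follows Haldane's model with a known map, and that the trios are phased without error. We also assume well conditioned LD, a sub-Gaussian phenotype, and a genetic value with bounded fourth moment.

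If the environment is uncorrelated with the genotype, then $d^{2/3+o(1)}$ trios suffice on a genome of fixed length. We do not prove a matching lower bound for that case.

## 1 Introduction

Heritability must often be estimated when the number $d$ of SNPs far exceeds the number $n$ of subjects and the effects are not sparse. Owen (2012) showed that bias corrected quasi-regression estimates the variance explained by independent SNPs with mean squared error $O(1/n+d^2/n^3)$. He warned that LD, which his model leaves out, might matter.

It does. With a known covariance of the predictors, the error can be reduced to $O(1/n+d/n^2)$ (Dicker, 2014; Kong and Valiant, 2018). With an unknown covariance, no estimator is consistent once $d\geqslant n^{1+\gamma}$ for a fixed $\gamma>0$, even for well conditioned Gaussian predictors (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). A second obstacle is that parents supply an environment as well as genes (Kong et al., 2018). The variance that SNPs explain can then differ from the variance that they cause.

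Geneticists meet the second obstacle with family data. Sibling regression (Visscher et al., 2006) and relatedness disequilibrium regression (Young et al., 2018) use the randomness of meiosis to estimate the variance due to direct effects. Lei et al. (2026) compare that target with other definitions of heritability. These methods need a model based correction when assortative mating creates LD (Young, 2023), and LD along a chromosome persists within families (Veller and Coop, 2024). We know of no earlier result on how many families are needed when both the effects and the LD are unstructured.

Under the conditions of Section 2, with $n\leqslant d$ trios and evenly spaced SNPs on a map of length $L\geqslant 1$, we show that the minimax mean squared error is
$$\psi=\min\Bigl\{1,\ \frac{d^2}{n^3}+\frac{d^4}{L^2n^5}\Bigr\}\tag{1}$$
up to a factor $d^{o(1)}$. Trios thus overcome both obstacles with $n$ polynomially smaller than $d$. Owen's term $d^2/n^3$ is not tight in his setting, but it is unavoidable in this one. The other term is the price of linkage.

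Crossovers have long been used to localize genetic effects. Zeng (1993) showed that in a line cross, the partial regression on a marker depends only on loci between its flanking markers. Bates et al. (2020) use the Markov property of meiosis to test regions in trios. Our contrasts are a version of Zeng's, used here to remove unknown LD from a quadratic functional. The lower bound uses the second moment method (Ingster and Suslina, 2003), sums over distinct indices like those in the estimators of Kong and Valiant (2018), and color coding (Alon et al., 1995).

## 2 Notation and models

Our bounds are non-asymptotic. The letters $c$ and $C$ denote positive constants that depend only on the number $\kappa$ introduced below. A subscript shows further dependence. We write $\|\cdot\|$ for the Euclidean and operator norms and $\circ$ for the entrywise product. The sub-Gaussian norm $\|X\|_{\psi_2}$ is the infimum of those $t>0$ with $\mathbb{E}\exp(X^2/t^2)\leqslant2$.

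The $n$ trios are independent and identically distributed. Let $P$ list the four parental haplotypes of a trio, each in $\{0,1\}^d$. The mother's haplotypes are $h^+$ and $h^-$, and $\delta=h^+-h^-$. At locus $j$ she transmits $h_j^+$ if $s_j=1$ and $h_j^-$ if $s_j=-1$.

In ***Haldane's model***, $s_1$ is a fair sign, and $s_j=-s_{j-1}$ with known probability $r_j\in[0,1/2]$, independently for $j=2,\dots,d$. The value $r_j=1/2$ starts a new chromosome, and we set $r_1=1/2$. The father's meiosis is described by a similar vector $s'$. The child's genotype is
$$x=x^0+\tfrac12\,s\circ\delta\in\{0,1,2\}^d,\tag{2}$$
where $x^0$ is $(h^++h^-)/2$ plus the paternal gamete.

The ***direct effects*** model for the child's phenotype is
$$y=\beta^{\mathsf T}x+\varepsilon,\qquad\text{with $s$, $s'$ and $(P,\varepsilon)$ independent.}\tag{3}$$
The error $\varepsilon$ may depend on $P$ in any way, so it can include the effects of ancestry and of parental nurture. The law of $P$ is unknown, and we do not assume random mating. Our target is the ***direct genetic variance***
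$$\sigma^2_{\mathrm D}=\mathrm{Var}(\beta^{\mathsf T}x)=\beta^{\mathsf T}\Sigma\beta,\qquad \Sigma=\mathrm{Cov}(x).$$
Direct heritability is $\sigma^2_{\mathrm D}/\mathrm{Var}(y)$, whose denominator is easy to estimate.

We observe $P$, the two gametes, and $y$. These data reveal $s_j$ wherever $\delta_j\neq0$. The other $s_j$ affect neither $x$ nor $y$, and can be drawn from their known conditional law. We therefore treat $s$ as observed.

Let $\Gamma=\mathbb{E}(\delta\delta^{\mathsf T})$. When the mother's haplotypes are independent draws from one population, $\Gamma$ is the covariance of her genotype. For a known $\kappa\geqslant1$ we assume that
$$\Gamma\succeq\kappa^{-1}I,\qquad \Sigma\preceq\kappa I,\qquad \mathbb{E}\exp(y^2/\kappa)\leqslant2,\qquad \mathbb{E}\bigl(\{\beta^{\mathsf T}(x-\mathbb{E}x)\}^4\bigr)\leqslant\kappa^2.\tag{4}$$
The first two conditions exclude nearly duplicated SNPs, very rare alleles and strong stratification. They impose no sparsity or decay on LD. The last one gives $\sigma^2_{\mathrm D}\leqslant\kappa$.

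The map is ***evenly spaced*** if $r_2=\dots=r_d=r$, and then we call $L=rd$ its length. Unlinked SNPs have $r=1/2$. For such a map, $\mathcal R=\mathcal R(n,d,r)$ denotes the minimax mean squared error for $\sigma^2_{\mathrm D}$ over all distributions that satisfy (2)–(4).

## 3 Quasi-regression with crossovers

This section allows any map. Put $t_1=0$ and $t_j=r_2+\dots+r_j$. Choose a width $0<\theta\leqslant1$, and for integers $b\geqslant0$ define
$$\phi_b(j)=\bigl(1-|t_j/\theta-b|\bigr)_+,\qquad W_b=\{j:\phi_b(j)>0\}.$$
We call the nonempty $W_b$ windows. Each locus lies in at most two windows, and $\sum_b\phi_b(j)=1$.

With $\alpha_j=1-2r_j$, so that $\alpha_1=0$, define the contrast
$$z_b=\sum_{j:\,r_j>0}\frac{\phi_b(j)-\alpha_j\phi_b(j-1)}{1-\alpha_j^2}\,(s_j-\alpha_js_{j-1}).\tag{5}$$
Lemma 1 of the appendix shows that
$$\mathbb{E}(z_b)=0,\qquad \mathbb{E}(z_bs_j)=\phi_b(j),\qquad \mathbb{E}(z_b^2)\leqslant15/\theta.\tag{6}$$
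So $z_b$ is uncorrelated with transmission at every locus outside $W_b$, however tight the linkage.

We will regress the artificial phenotype $2yz_b$ on $\delta_b$, the restriction of $\delta$ to $W_b$. To make that possible, take $\theta$ small enough that
$$\max_b|W_b|\leqslant\frac{n}{128\,\kappa\log(2d)}.\tag{7}$$
For a group of $n_0=\lfloor n/4\rfloor$ trios, let $\widehat\Gamma_b=n_0^{-1}\sum_i\delta_{ib}\delta_{ib}^{\mathsf T}$. Let $\mathcal E$ be the event that $\widehat\Gamma_b\succeq I/(2\kappa)$ for every window. On $\mathcal E$ put
$$\widetilde\beta=\sum_b\widehat\Gamma_b^{-1}\,\frac2{n_0}\sum_{i=1}^{n_0}\delta_{ib}\,z_{ib}\,y_i,\tag{8}$$
where each summand is extended by zeros to a vector in $\mathbb{R}^d$. Off $\mathcal E$ put $\widetilde\beta=0$. For unlinked SNPs and $\theta=1/2$, each window is one SNP and (8) is a within-family quasi-regression.

**Proposition 1.** *Under (2)–(4) and (7),*
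$$\mathbb{E}(\widetilde\beta\mid P_1,\dots,P_{n_0})=1_{\mathcal E}\,\beta\qquad\text{and}\qquad \Pr(\mathcal E^c)\leqslant\frac1{2d}.$$

*Proof.* Write $y=\frac12\sum_j\beta_j\delta_js_j+(\beta^{\mathsf T}x^0+\varepsilon)$. Given $P$, the term in parentheses is independent of $s$. Then by (6),
$$\mathbb{E}(2yz_b\mid P)=\sum_{j\in W_b}\delta_j\,\phi_b(j)\beta_j.$$
The regression in window $b$ is thus correctly specified, with coefficient vector $\phi_b\circ\beta$. These vectors sum to $\beta$.

For independent positive semidefinite $m\times m$ matrices of norm at most $B$, whose expected sum is $\succeq\mu I$, the sum has an eigenvalue below $\mu/2$ with probability at most $m\exp(-\mu/(8B))$ (Tropp, 2012). Take $m=B=|W_b|$ and $\mu=n_0/\kappa$, and note that $n_0\geqslant n/8$. Since $\sum_b|W_b|\leqslant2d$, condition (7) gives $\Pr(\mathcal E^c)\leqslant2d\,(2d)^{-2}$. □

Next we bound the error matrix $M=\mathbb{E}\bigl((\widetilde\beta-1_{\mathcal E}\beta)(\widetilde\beta-1_{\mathcal E}\beta)^{\mathsf T}\bigr)$. Let $\ell=1+\log(1/\theta)$.

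**Proposition 2.** *Under (2)–(4) and (7),*
$$\mathrm{tr}(M^2)\leqslant\frac{Cd\ell^2}{n^2\theta^2}\qquad\text{and}\qquad\|M\|\leqslant\frac{C(\ell+\log d)}{n\theta}.$$

*Proof.* Let $z=(z_b)$ and $\omega=\sup_{\|a\|=1}\mathbb{E}\bigl(y^2(a^{\mathsf T}z)^2\mid P\bigr)$. Fix $p\geqslant2$ and put $q=p+\log(1/\theta)$. By Lemma 1, $(a^{\mathsf T}z)^2$ has $L^1$ norm at most $15/\theta$ and $L^2$ norm at most $C/\theta^2$. By interpolation, its $L^{q/(q-1)}$ norm is at most $C\theta^{-1-2/q}\leqslant C/\theta$. Because $z$ is independent of $P$, Hölder's inequality gives $\omega\leqslant C\theta^{-1}\mathbb{E}(|y|^{2q}\mid P)^{1/q}$. Therefore
$$\mathbb{E}(\omega^p)^{1/p}\leqslant C\theta^{-1}\mathbb{E}(|y|^{2q})^{1/q}\leqslant Cq/\theta.\tag{9}$$

Given the parents, the trios are independent. So for $f\in\mathbb{R}^d$,
$$f^{\mathsf T}Mf\leqslant\frac4{n_0^2}\,\mathbb{E}\Bigl(1_{\mathcal E}\sum_i\omega_i\sum_b\bigl(f_b^{\mathsf T}\widehat\Gamma_b^{-1}\delta_{ib}\bigr)^2\Bigr).$$
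For $t\geqslant0$ use $\omega_i\leqslant t+(\omega_i-t)_+$, and put $\nu=32\kappa^2/n_0$. The part with $t$ is
$$\frac{4t}{n_0}\,\mathbb{E}\Bigl(1_{\mathcal E}\sum_bf_b^{\mathsf T}\widehat\Gamma_b^{-1}f_b\Bigr)\leqslant\nu t\|f\|^2.$$
The other part is a nonnegative quadratic form in $f$. Its trace is at most $\nu d\,\mathbb{E}(\omega-t)_+$, because $\sum_b\|\widehat\Gamma_b^{-1}\delta_{ib}\|^2\leqslant8\kappa^2d$ on $\mathcal E$.

The eigenvalues $\lambda_j$ of $M/\nu$ therefore satisfy $\sum_j(\lambda_j-t)_+\leqslant d\,\mathbb{E}(\omega-t)_+$. Multiplying by $p(p-1)t^{p-2}$ and integrating over $t$ gives $\mathrm{tr}(M^p)\leqslant d\nu^p\,\mathbb{E}(\omega^p)$. Now apply (9) with $p=2$ and with $p=2+\log d$. □

Split the sample into four groups of $n_0$ trios. The first two give independent estimates $\widetilde\beta_1$ and $\widetilde\beta_2$. Pair the children of the other two groups, and form $\widetilde x_i=(x_i-x_i')/\sqrt2$ and $\widetilde y_i=(y_i-y_i')/\sqrt2$. Our estimate is
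$$\hat\sigma^2_{\mathrm D}=\frac1{n_0}\sum_{i=1}^{n_0}(\widetilde\beta_1^{\mathsf T}\widetilde x_i)(\widetilde\beta_2^{\mathsf T}\widetilde x_i).$$

**Theorem 1.** *Assume (2)–(4), (7) and $n\leqslant d$. Then*
$$\mathbb{E}\bigl((\hat\sigma^2_{\mathrm D}-\sigma^2_{\mathrm D})^2\bigr)\leqslant C\Bigl(\frac{\log d}{n\theta}+\frac{d^2\ell^2}{n^3\theta^2}\Bigr).$$

*Proof.* By Proposition 1, $\mathbb{E}(\widetilde\beta\widetilde\beta^{\mathsf T})\preceq\beta\beta^{\mathsf T}+M$. Since $\|\widetilde x\|^2\leqslant2d$ and $\mathbb{E}(\widetilde x\widetilde x^{\mathsf T})=\Sigma$,
$$\mathbb{E}\bigl((\widetilde x^{\mathsf T}M\widetilde x)^2\bigr)\leqslant2d\,\mathbb{E}(\widetilde x^{\mathsf T}M^2\widetilde x)\leqslant2\kappa d\,\mathrm{tr}(M^2).\tag{10}$$
Given $\widetilde\beta_1$ and $\widetilde\beta_2$, the estimate has mean $\widetilde\beta_1^{\mathsf T}\Sigma\widetilde\beta_2$. Its expected conditional variance is at most
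$$\frac1{n_0}\mathbb{E}\Bigl(\bigl\{(\beta^{\mathsf T}\widetilde x)^2+\widetilde x^{\mathsf T}M\widetilde x\bigr\}^2\Bigr)\leqslant\frac Cn\bigl(1+d\,\mathrm{tr}(M^2)\bigr).$$

Next write $\widetilde\beta_l=1_{\mathcal E_l}\beta+\Delta_l$ for $l=1,2$. Then
$$\widetilde\beta_1^{\mathsf T}\Sigma\widetilde\beta_2-\sigma^2_{\mathrm D}=(1_{\mathcal E_1}1_{\mathcal E_2}-1)\sigma^2_{\mathrm D}+1_{\mathcal E_1}\beta^{\mathsf T}\Sigma\Delta_2+1_{\mathcal E_2}\beta^{\mathsf T}\Sigma\Delta_1+\Delta_1^{\mathsf T}\Sigma\Delta_2.$$
Because $\|\Sigma\beta\|^2\leqslant\kappa\sigma^2_{\mathrm D}\leqslant\kappa^2$, this has mean square at most $C(1/d+\|M\|+\mathrm{tr}(M^2))$. The result follows from Proposition 2 and $n\leqslant d$. □

Without confounding, one of the two noisy factors can be dropped.

**Theorem 2.** *Under the conditions of Theorem 1, suppose also that $\mathrm{Cov}(x,\varepsilon)=0$. Then $\check\sigma^2_{\mathrm D}=n_0^{-1}\sum_i(\widetilde\beta_1^{\mathsf T}\widetilde x_i)\,\widetilde y_i$ satisfies*
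$$\mathbb{E}\bigl((\check\sigma^2_{\mathrm D}-\sigma^2_{\mathrm D})^2\bigr)\leqslant C\Bigl(\frac{\log d}{n\theta}+\frac{d\ell}{n^2\theta}\Bigr).$$

*Proof.* Given $\widetilde\beta_1$, the mean is $\widetilde\beta_1^{\mathsf T}\Sigma\beta$. Its mean squared distance from $\sigma^2_{\mathrm D}$ is at most $C(1/d+\|M\|)$. By Cauchy–Schwarz and (10), the expected conditional variance is at most
$$\frac1{n_0}\mathbb{E}\Bigl(\widetilde y^2\bigl\{(\beta^{\mathsf T}\widetilde x)^2+\widetilde x^{\mathsf T}M\widetilde x\bigr\}\Bigr)\leqslant\frac Cn\Bigl(1+\sqrt{d\,\mathrm{tr}(M^2)}\Bigr).$$
Now apply Proposition 2. □

On an evenly spaced map, a window of about $n$ SNPs has width about $nr$. Ignoring logarithms, we can take $\theta=\min(1,nL/d)$, and Theorem 1 then gives (1).

## 4 Lower bounds

Here the map is evenly spaced. We construct populations in which one direction $u$ of genetic variation is aligned with $\beta$, in a way that the data cannot detect.

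A population is specified by $\beta$, a law $\pi$ on $\{-1,1\}^d$, and a vector $u$ with $\|u\|\leqslant1$. Both paternal haplotypes are zero. The mother is one of two types, with probability $1/2$ each.

- A ***heterozygous*** mother has $h^\pm=(\mathbf 1\pm\delta)/2$ with $\delta\sim\pi$.
- An ***inbred*** mother has $h^+=h^-=(\mathbf 1+v)/2$, so that $\delta=0$. Given her hidden fair sign $Z$, the $v_j\in\{-1,1\}$ are independent with means $Zu_j$.

The error is $\varepsilon=\zeta-\beta^{\mathsf T}x^0$ with an independent $\zeta\sim N(0,1)$. Here $x^0$ is a function of $P$, so (3) holds, and $y=\beta^{\mathsf T}(s\circ\delta)/2+\zeta$. With $\Gamma_\pi=\mathbb{E}_\pi(\delta\delta^{\mathsf T})$ and $K=\mathbb{E}(ss^{\mathsf T})$,
$$\Gamma=\tfrac12\Gamma_\pi,\qquad 8\Sigma=K\circ\Gamma_\pi+I+uu^{\mathsf T}-\mathrm{diag}(u\circ u).\tag{11}$$
The matrix $K\circ\Gamma_\pi=\mathbb{E}(\mathrm{diag}(s)\,\Gamma_\pi\,\mathrm{diag}(s))$ has unit diagonal and norm at most $\|\Gamma_\pi\|$.

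We will make $u$ proportional to $Q\beta$ for a matrix $Q$ that depends on $\pi$. The matrix is close to $I$ in any fixed bilinear form. Yet its conditional mean given the sample nearly annihilates each sampled haplotype segment, unless a crossover has broken that segment.

Fix integers $k\geqslant1$ and $n<w\leqslant d$. Cut the loci into consecutive blocks of between $w$ and $2w$ loci. In a block of $m$ loci, draw $N=A_0m$ independent uniform ***founders*** $g_1,\dots,g_N\in\{-1,1\}^m$, where $A_0$ is a large absolute integer. A draw from $\pi$ picks a uniformly random founder in each block and multiplies it by a fair sign, independently across blocks.

For a set $S$ of founders in one block, define
$$G_a=\frac{g_ag_a^{\mathsf T}-I}{m-1},\qquad Q_S=\sum_{l=0}^k(-1)^l\sum_{\substack{a_1,\dots,a_l\in S\\ \text{distinct}}}G_{a_1}\cdots G_{a_l},\tag{12}$$
where the $l=0$ term is $I$. Let $Q$ be block diagonal, with blocks $Q_S$ in which $S$ contains all $N$ founders.

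Now draw $\delta_1,\dots,\delta_n$ from $\pi$. Let $\mathcal S$ record the founder labels and signs that were chosen, and the values of the chosen founders. Define $\bar Q$ in the same way as $Q$, using in each block only the chosen founders.

**Proposition 3.** *Suppose that $2de^{-w}\leqslant0.01$, and put $\rho=(n/w)^k+1/w+wr$. There is an event $\mathcal G$, determined by the founders, with the following properties.*

*(i) $\Pr(\mathcal G)\geqslant0.99$. On $\mathcal G$, we have $I/2\preceq\Gamma_\pi\preceq2I$ and $\|Q\|,\|\bar Q\|\leqslant C_k$.*

*(ii) For unit vectors $f$ and $f'$, we have $\|1_{\mathcal G}f^{\mathsf T}(Q-I)f'\|_{\psi_2}\leqslant C_kw^{-1/2}$. Conditionally on $\mathcal S$, the same bound holds for $1_{\mathcal G}f^{\mathsf T}(Q-\bar Q)f'$.*

*(iii) For each child $i$, $\mathbb{E}\bigl(1_{\mathcal G}\|\bar Q(s_i\circ\delta_i)\|^2\bigr)\leqslant C_kd\rho$.*

*Proof.* The matrix $\Gamma_\pi$ is block diagonal with blocks $N^{-1}\sum_ag_ag_a^{\mathsf T}$. Let $\mathcal G$ be the event that all of them lie between $I/2$ and $2I$. For large $A_0$, one block fails with probability at most $2e^{-m}$ (Vershynin, 2018, Theorem 4.6.1), so $\Pr(\mathcal G)\geqslant0.99$. Lemma 2 of the appendix gives the rest of (i). It also gives (ii), when applied to empty sets and to the sets of chosen founders.

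For (iii), consider one block. If $s_i$ is constant there, then $s_i\circ\delta_i$ restricts to $\pm g_a$ for a chosen founder $a$. Lemma 3 bounds the expected contribution by $C_km\{(n/w)^k+1/w\}$. Otherwise, which has probability at most $2wr$, the contribution on $\mathcal G$ is at most $C_km$. Sum over the blocks. □

**Theorem 3.** *There is an absolute constant $\kappa_0$ such that the following hold for $\kappa\geqslant\kappa_0$, $0\leqslant r\leqslant1/2$ and $2\leqslant n\leqslant d$.*

*(a) $\mathcal R\geqslant c\min\{1,\ d^2/n^3\}$.*

*(b) If $0<\gamma\leqslant1/2$ and $d\geqslant n^{1+\gamma}$, then $\mathcal R\geqslant c_\gamma\min\{1,\ d^2/(r^2n^{5+2\gamma})\}$. For $r=0$ the minimum is $1$.*

*Proof.* First take $\pi$ uniform, $u=0$, and $\beta=(\beta_1,0,\dots,0)$ with $\beta_1\in\{1,1+n^{-1/2}\}$. The two laws of the sample have Kullback–Leibler divergence at most $1/8$, and $\sigma^2_{\mathrm D}=\beta_1^2/4$. Le Cam's two point bound gives $\mathcal R\geqslant c/n$. This proves (a) when $d/n$ is bounded, and (b) when $n$ is bounded.

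We treat the remaining cases together.

- For (a), assume $d\geqslant C_0n$. Take $\pi$ uniform, $Q=\bar Q=I$, $\mathcal S=(\delta_1,\dots,\delta_n)$, $w=d$ and $\rho=1$, and let $\mathcal G$ be the sure event. Then (i)–(iii) hold with absolute constants.
- For (b), assume $n\geqslant n_\gamma$. Use Proposition 3 with $w=\lceil n^{1+\gamma}\rceil$ and $k=\lceil1/\gamma\rceil$, so that $\rho\leqslant2/n+2rn^{1+\gamma}$.

In both cases it is enough to prove $\mathcal R\geqslant c\tau^4$, where
$$\tau^2=c_k\min\{1,\ d/(n^{3/2}\rho)\}.\tag{13}$$
In case (b) we may assume $d\leqslant n^{3/2}$ and $\rho\leqslant1$, because otherwise that bound follows from (a). The condition $2de^{-w}\leqslant0.01$ then holds for large $n_\gamma$. We choose $c_k$ small first, and then $C_0$ or $n_\gamma$ large. The second choice makes $w$, $d$ and $\tau^2\sqrt d\geqslant c_k\min\{\sqrt d,(d/n)^{3/2}\}$ as large as we please.

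*Two priors.* Draw $\beta\sim N(0,I/d)$ independently of the founders, and let $\mathcal A=\mathcal G\cap\{\|\beta\|\leqslant2\}$. Under $H_0$ put $u=0$. Under $H_1$ put $u=1_{\mathcal A}\,\tau Q\beta$. For small $c_k$, property (i) gives $\|u\|\leqslant1$.

On $\mathcal A$, the first two conditions in (4) follow from (11). Averaged over $\beta$, and given the genotypes, $y$ is centered Gaussian with variance at most $5/4$. So the prior mean of $\mathbb{E}\exp(y^2/5)$ is at most $\sqrt2$. By the inequalities of Markov and Jensen, $\mathbb{E}\exp(y^2/40)\leqslant2$ with prior probability at least $0.99$.

Similarly, the fourth moment of $\beta^{\mathsf T}(s\circ\delta)$ for $\delta\sim\pi$ has prior mean $3$, and is at most $300$ with prior probability at least $0.99$. Given $Z$, the variable $\beta^{\mathsf T}v$ is $Zu^{\mathsf T}\beta$ plus a sum of independent centered terms bounded by $2|\beta_j|$. Its fourth moment is thus at most an absolute constant on $\mathcal A$. Hence (4) holds with an absolute $\kappa_0$, with probability at least $0.95$ under either prior.

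*Separation.* By (11),
$$8\sigma^2_{\mathrm D}=\beta^{\mathsf T}(K\circ\Gamma_\pi+I)\beta+(u^{\mathsf T}\beta)^2-\sum_ju_j^2\beta_j^2.$$
Given founders in $\mathcal G$, the first term has mean $2$ and variance at most $18/d$. Under $H_1$ and on $\mathcal A$, the second term is $\tau^2(\beta^{\mathsf T}Q\beta)^2$. By (ii), $\beta^{\mathsf T}Q\beta=\|\beta\|^2+O_p(w^{-1/2})$ there. The last sum is at most $C_k\tau^2\max_j\beta_j^2$. So for large $C_0$ or $n_\gamma$, with probability at least $0.9$ under $H_l$, condition (4) holds and
$$|8\sigma^2_{\mathrm D}-2-l\tau^2|\leqslant\tau^2/4,\qquad l=0,1.\tag{14}$$

*Indistinguishability.* Give the statistician $\mathcal S$ and $n$ trios of each type. The actual sample can be simulated from these. Apart from independent noise, the data are $\mathcal D=(\mathcal S,(s_i,y_i)_{i\leqslant n})$ from the heterozygous mothers and $v_1,\dots,v_n$ from the inbred ones.

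The law of $\mathcal D$ is the same under both hypotheses. Given $\mathcal D$, the $v_i$ are independent and uniform under $H_0$. Let $\chi^2(\mathcal D)$ be the chi-squared divergence of their conditional law under $H_1$ from the uniform law. Let $(u,\mathcal A)$ and $(u',\mathcal A')$ come from two independent draws from the $H_1$ posterior given $\mathcal D$. One $v_i$ has density $\mathbb{E}_Z\prod_j(1+Zu_jv_{ij})$ with respect to the uniform law. Therefore
$$1+\chi^2(\mathcal D)=\mathbb{E}\Bigl(\Bigl\{\tfrac12\prod_j(1+u_ju_j')+\tfrac12\prod_j(1-u_ju_j')\Bigr\}^n\Bigm|\mathcal D\Bigr)\leqslant\mathbb{E}\bigl(e^{n(u^{\mathsf T}u')^2/2}\mid\mathcal D\bigr).\tag{15}$$

Let $\Xi$ have rows $(s_i\circ\delta_i)^{\mathsf T}/2$, and let $\boldsymbol y=(y_1,\dots,y_n)^{\mathsf T}$. Given $\mathcal D$, the founders have the same law as they do given $\mathcal S$, and $\beta$ is independent of them. Also $\beta$ is conditionally Gaussian, with covariance $\preceq I/d$ and mean
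$$\hat\beta=d^{-1}\Xi^{\mathsf T}(I+\Xi\Xi^{\mathsf T}/d)^{-1}\boldsymbol y.$$
Put $\bar u=\tau\bar Q\hat\beta$. Given the founders, $\mathcal S$ and the $s_i$, the vector $\hat\beta$ has mean zero and covariance $\preceq\Xi^{\mathsf T}\Xi/d^2$. By (iii) and (13),
$$\mathbb{E}(1_{\mathcal G}\|\bar u\|^2)\leqslant C_k\tau^2n\rho/d\leqslant C_kc_kn^{-1/2}.$$
For small $c_k$, we therefore have $n\|\bar u\|^4\leqslant0.001$ with probability at least $0.98$. Fix such a $\mathcal D$.

On $\mathcal A$,
$$u-\bar u=\tau(Q-\bar Q)\beta+\tau\bar Q(\beta-\hat\beta).$$
Apply (ii) to the first term, conditionally on $\beta$. Apply (i) and the Gaussian law of $\beta-\hat\beta$ to the second. Since $w\leqslant d$, we find that $1_{\mathcal A}f^{\mathsf T}(u-\bar u)$ has conditional $\psi_2$ norm at most $C_k\tau w^{-1/2}$ whenever $\|f\|\leqslant1$.

Now $|u^{\mathsf T}u'|\leqslant\|\bar u\|^2+X$, where
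$$X=1_{\mathcal A}\,|(u-\bar u)^{\mathsf T}u'|+1_{\mathcal A'}\,|\bar u^{\mathsf T}(u'-\bar u)|.$$
The two draws are independent, and $\|u'\|,\|\bar u\|\leqslant1$. So $X$ also has conditional $\psi_2$ norm at most $C_k\tau w^{-1/2}$. By (15), Jensen's inequality and $n\leqslant w$,
$$1+\chi^2(\mathcal D)\leqslant e^{n\|\bar u\|^4}\,\mathbb{E}\bigl(e^{nX^2}\mid\mathcal D\bigr)\leqslant e^{0.001+C_k\tau^2}\leqslant e^{0.002}$$
for small $c_k$. Averaging over $\mathcal D$, the total variation distance between the two laws of the data is at most $0.02+\frac12(e^{0.002}-1)^{1/2}<0.05$.

*Conclusion.* Let $\hat\sigma^2$ be any estimator, with worst case mean squared error $R$. Reject $H_0$ when $8\hat\sigma^2>2+\tau^2/2$. By (14) and Markov's inequality, the two error probabilities sum to at most $0.2+2\cdot32^2R/\tau^4$. They must sum to at least $0.95$, and so $R\geqslant c\tau^4$. □

The proof uses (iii) for one child at a time. Theorem 3 therefore also holds when the $n$ children come in independent sibships of any prescribed sizes. The case $r=0$ shows that crossovers are essential: without them, no estimator is consistent when $d\geqslant n^{1+\gamma}$.

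## 5 Sample sizes

**Corollary 1.** *Let the map be evenly spaced with $1\leqslant L\leqslant d/2$, and let $\kappa\geqslant\kappa_0$ and $2\leqslant n\leqslant d$. Then for $\psi$ in (1) and every $0<\gamma\leqslant 1/2$,*
$$c_\gamma\,n^{-2\gamma}\,\psi\leqslant\mathcal R\leqslant C\log^4(2d)\,\psi.$$
*If also $nr\geqslant\log(2d)$ and $n\leqslant d/\sqrt{\log(2d)}$, then*
$$c\min\{1,d^2/n^3\}\leqslant\mathcal R\leqslant C\min\{1,d^2/n^3\}.$$

*Proof.* The estimate $0$ shows that $\mathcal R\leqslant\kappa^2$. That is enough for the upper bounds when $n<256\kappa\log(2d)$, since then $d^2/n^3\geqslant c$. Otherwise take $\theta=\min\{1,\ nr/(512\kappa\log(2d))\}$. Then (7) holds because $|W_b|\leqslant1+2\theta/r$. We have $1/\theta\leqslant C\log(2d)(1+d/(nL))$ and $\ell\leqslant C\log(2d)$. If $nr\geqslant\log(2d)$, then $\theta\geqslant c$. Theorem 1 now gives both upper bounds.

The lower bounds come from Theorem 3. When $d<n^{1+\gamma}$, part (a) suffices, because then $d/(nL)\leqslant n^\gamma$. □

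The critical number of trios is
$$n_*=\max\{d^{2/3},\ d^{4/5}L^{-2/5}\}.$$
If $n_*\log^2d\leqslant n\leqslant d$, then $\mathcal R\to0$ as $d\to\infty$. If $n\leqslant n_*d^{-\gamma}$ for a fixed $\gamma>0$, then Theorem 3 keeps $\mathcal R$ away from zero. Linkage raises $n_*$ exactly when $L<d^{1/3}$.

Without confounding, Theorem 2 gives mean squared error $O(d/n^2+d^2/(Ln^3))$ up to logarithms. On a genome of fixed length, this recovers Owen's $d^2/n^3$ with unknown LD in place of independent SNPs. We have not shown that this last rate is optimal. Our least favorable populations use both confounding and inbreeding, and smaller samples might suffice under stronger assumptions about mating.

## Appendix

Lemma 1 gives the moments of the contrasts (5).

**Lemma 1.** *We have $\mathbb{E}(z_b)=0$ and $\mathbb{E}(z_bs_j)=\phi_b(j)$. If $\|a\|=1$, then*
$$\mathbb{E}\bigl((a^{\mathsf T}z)^2\bigr)\leqslant15/\theta\qquad\text{and}\qquad\mathbb{E}\bigl((a^{\mathsf T}z)^4\bigr)\leqslant C/\theta^4.$$

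*Proof.* The variables $\eta_j=s_j-\alpha_js_{j-1}$ are martingale differences. They are bounded by $2$ and have conditional variance $1-\alpha_j^2=4r_j(1-r_j)\geqslant2r_j$. Hence $\mathbb{E}(z_b)=0$ and
$$\mathbb{E}(z_b\eta_j)=\phi_b(j)-\alpha_j\phi_b(j-1).$$
When $r_j=0$, both sides vanish. Induction on $j$ gives $\mathbb{E}(z_bs_j)=\phi_b(j)$.

Let $\phi=\sum_ba_b\phi_b$, taking $a_b=0$ for empty $W_b$. Then $\phi(j)=F(t_j)$, where $F$ is the piecewise linear function with $F(b\theta)=a_b$. We have $|F|\leqslant1$, $|F'|\leqslant2/\theta$ and $\int_0^\infty (F')^2\leqslant4/\theta$. For $j\geqslant2$,
$$\phi(j)-\alpha_j\phi(j-1)=F(t_j)-F(t_{j-1})+2r_j\phi(j-1).$$
So the martingale $a^{\mathsf T}z$ has increments bounded by $4/\theta$. Its predictable quadratic variation is nonrandom and at most
$$1+\sum_{j\geqslant2:\,r_j>0}\frac{(F(t_j)-F(t_{j-1}))^2}{r_j}+4\sum_{j\geqslant2}r_j\,\phi(j-1)^2.$$
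The first sum is at most $4/\theta$ by Cauchy–Schwarz. In the second, $\phi(j-1)^2\leqslant\sum_ba_b^2\phi_b(j-1)$, and $\sum_{j:\,j-1\in W_b}r_j\leqslant2\theta+1/2\leqslant5/2$. The total is at most $11+4/\theta\leqslant15/\theta$.

The fourth moment of a martingale is at most a constant times the sum of its expected squared predictable variation and the fourth moment of its largest increment (Hall and Heyde, 1980, Theorem 2.11). That gives the last bound. □

The other two lemmas concern the matrices (12).

**Lemma 2.** *Fix a set $S$ of founders in each block, and let $\bar Q$ be block diagonal with blocks $Q_S$. Then $\|\bar Q\|\leqslant C_k$ on $\mathcal G$. For unit vectors $f$ and $f'$, conditionally on the founders in these sets,*
$$\bigl\|1_{\mathcal G}\,f^{\mathsf T}(Q-\bar Q)f'\bigr\|_{\psi_2}\leqslant C_kw^{-1/2}.$$

*Proof.* On $\mathcal G$, any sum of distinct $G_a$ from one block lies between $-NI/(m-1)$ and $2NI/(m-1)$. Its norm is thus at most $4A_0$.

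Give every founder an independent uniform color in $\{1,\dots,k\}$. Let $B_p$ be block diagonal, with each block equal to the sum of the $G_a$ of color $p$. Define $\bar B_p$ likewise, using only $a\in S$. A sequence $a_1,\dots,a_l$ receives the colors $1,\dots,l$ in that order with probability $k^{-l}$ if its entries are distinct, and with probability zero otherwise. Therefore
$$Q=\mathbb{E}_{\mathrm{color}}\sum_{l=0}^k(-k)^lB_1\cdots B_l,\qquad \bar Q=\mathbb{E}_{\mathrm{color}}\sum_{l=0}^k(-k)^l\bar B_1\cdots\bar B_l.$$
The bound on $\|\bar Q\|$ follows.

By convexity of the $\psi_2$ norm, we may now fix the coloring. With $U_p=B_p-\bar B_p$,
$$B_1\cdots B_l-\bar B_1\cdots\bar B_l=\sum_{p=1}^lB_1\cdots B_{p-1}\,U_p\,\bar B_{p+1}\cdots\bar B_l.$$
Each $U_p$ is independent of the other factors in its product. On $\mathcal G$, that product contributes at most $C_k|f_1^{\mathsf T}U_pf_2|$ to the bilinear form, for unit vectors $f_1$ and $f_2$ independent of $U_p$.

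Given $f_1$ and $f_2$, the variable $f_1^{\mathsf T}U_pf_2$ is a sum of independent centered terms, at most one per founder. A term from block $J$ is a centered product of two sub-Gaussian variables, divided by $m-1$. Its subexponential norm is at most $C\|f_{1J}\|\|f_{2J}\|/w$. Both the largest of these norms and the sum of their squares are at most $C/w$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$\Pr\bigl(|f_1^{\mathsf T}U_pf_2|>t\bigr)\leqslant2\exp\bigl(-cw\min(t,t^2)\bigr).$$
On $\mathcal G$ the variable is at most $4A_0$ in absolute value. Hence $\Pr(1_{\mathcal G}|f_1^{\mathsf T}U_pf_2|>t)\leqslant2\exp(-cwt^2)$ for all $t>0$. The triangle inequality completes the proof. □

Lemma 3 supplies the cancellation behind the exponent $4/5$.

**Lemma 3.** *In a block of $m$ loci, let $S$ be a fixed set with $|S|\leqslant n<m$, and let $a\in S$. Then*
$$\mathbb{E}\bigl(\|Q_Sg_a\|^2\bigr)\leqslant C_k\bigl(m(n/m)^k+1\bigr).$$

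*Proof.* Direct calculation gives $\mathbb{E}(G_b)=0$, $\mathbb{E}(G_b^2)=I/(m-1)$ and $G_ag_a=g_a$. The vector $Q_Sg_a$ is a signed sum of terms $G_{a_1}\cdots G_{a_l}g_a$, indexed by words of at most $k$ distinct letters from $S$. A word ending in $a$ cancels the word obtained by deleting that $a$. Two kinds of words remain: those of length $k$ that avoid $a$, and those that contain $a$ before the last position.

If a letter $b\neq a$ is in one word and not in another, the two terms have zero expected inner product, since $\mathbb{E}(G_b)=0$. At most $k!$ of the remaining words share the same set of letters other than $a$. So $\mathbb{E}(\|Q_Sg_a\|^2)$ is at most $k!$ times the sum of the mean squared norms of the remaining terms.

There are at most $n^k$ words of the first kind, and each contributes $m(m-1)^{-k}$.

In a word of the second kind, let $b$ be the letter after $a$. The matrix $G_a$ has eigenvalue $1$ on $g_a$ and $-1/(m-1)$ on the orthogonal complement. For $f$ independent of $g_b$, averaging over $g_b$ gives $\mathbb{E}_b\bigl((g_a^{\mathsf T}G_bf)^2\bigr)\leqslant2m\|f\|^2/(m-1)^2$. Therefore
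$$\mathbb{E}_b\bigl(\|G_aG_bf\|^2\bigr)\leqslant\frac{\mathbb{E}_b\bigl((g_a^{\mathsf T}G_bf)^2\bigr)}m+\frac{\mathbb{E}_b(\|G_bf\|^2)}{(m-1)^2}\leqslant\frac{3\|f\|^2}{(m-1)^2}.$$
Averaging over the letters from left to right, every letter other than $a$ and $b$ contributes a factor $1/(m-1)$. A word with $l$ letters besides $a$ thus contributes at most $3m(m-1)^{-l-1}$. There are at most $l\,n^l$ such words, for $1\leqslant l\leqslant k-1$. Since $n\leqslant m-1$, their total is at most $C_k$. □
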